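# Sharp Precision Guarantees for an Outcome When Auxiliary Variables Are Also Missing at Random

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that an outcome is missing with probability at most 5% for every unit and that other variables are incomplete as well. If every unit has at least a 1% chance of a complete record, the standard bound guarantees 1% of the complete-data information. We show that the sharp guarantee is 91.3%. The setting is nonmonotone missingness at random in the locally nonparametric model. The estimand depends on the outcome and on fully observed covariates, and the worst case is taken over the mechanism and the law of $k\ge2$ auxiliary variables.

For a cap $\varepsilon$ on outcome missingness and a complete-case floor $0<\gamma<1-\varepsilon$, we give a closed-form upper bound on the efficiency bound. It is attained once $k$ is large enough; three uncapped auxiliary variables suffice if $\gamma+2\varepsilon\le1$. The single-variable guarantee $1-\varepsilon$ then survives exactly when $\gamma\ge\varepsilon$, and for small $\varepsilon$ the floor needed to retain a fixed share is of order $\varepsilon^2$. A finite-sample minimax bound, for a bounded outcome and a known mechanism, has the same threshold.

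When each variable has a cap and there is no common complete-case floor, we determine the guaranteed retention for all caps. For equal caps it is $\min\{1-\varepsilon,\ k(1-k\varepsilon)_+\}$. Once the caps sum to one or more, the worst bound is the same at every overall rate of outcome missingness strictly between $0$ and $\varepsilon$.

**Keywords:** auxiliary variables; efficiency bound; missing at random; nonmonotone missingness; positivity; sharp bounds

## 1. Introduction

An outcome is seldom the only incomplete variable in a study. Consider a registry whose protocol gives no patient more than a 5% chance of lacking a laboratory measurement. Whether the measurement is taken depends on other entries in the record. Those entries have gaps of their own, and few records are complete. The analyst assumes that the whole table is missing at random (MAR) and wants the mean of the measurement. Is its precision governed by the 95% or by the small share of complete records?

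For a single incomplete block, Nakamura [1] gives the exact range of efficiency bounds that an observation rate and a probability floor permit. Two guarantees follow. The retained information is never less than the floor, and every requirement weaker than complete-data precision is met at all sufficiently small missingness rates. This article determines how far those guarantees extend when other variables are also incomplete.

Neither extends unconditionally. With a 5% cap on every variable and no common complete-case floor, 95% of the information is guaranteed when there are 20 incomplete variables, and no positive share is guaranteed when there are 21. A very small floor repairs the loss. Completing a random 0.3% of the incomplete records restores a guarantee of 80%, whatever the number of variables.

The efficiency theory under MAR [2] is that of Robins et al. [3]; see also [4]. With nonmonotone patterns, the bound involves an operator inverse that generally has no closed form. The usual guarantee comes from weighting complete cases [5,6] and equals the complete-case floor. The closest work on the bound itself is that of Berrett [7]. For a given law and mechanism, he expresses it as a quadratic minimization over a function space, with explicit solutions for monotone patterns and for independent variables missing completely at random. Here the bound is maximized over mechanisms and auxiliary laws, and the maximum is explicit with no restriction on the patterns. We know of no earlier sharp bound of this kind.

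Other recent work concerns convergence rates under general nonmonotone MAR [8,9] and the validity of identifying functionals when auxiliary variables are incomplete and MAR fails [10]. Ma et al. [11] give an MAR example without complete cases in which a mean is not identified, and Gill and Grünwald [12] describe the combinatorial variety of coarsening at random. Every admissible mechanism below has complete cases, so the question is one of precision alone. The lower bounds borrow secret sharing from cryptography [13], in its elementary additive form.

The results are as follows. Theorems 1 and 2 give the adverse endpoint and the guaranteed retention under a complete-case floor, and both are sharp when there are enough auxiliary variables. Corollary 1 converts them into a recovery fraction. Theorems 3 and 4 treat arbitrary caps without such a floor, and Corollary 2 locates the point at which the overall rate stops mattering. Theorem 5 is a finite-sample minimax bound. The proofs are in the Supplementary Materials, which follow the conclusions.

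## 2. Information with Several Incomplete Blocks

### 2.1. Data Structure and Assumptions

Let $Z=(W,Y,X_1,\dots,X_k)$ with $k\ge2$, each component taking values in a standard Borel space. The covariate $W$ is always observed. The outcome $Y$ is block $0$, and the auxiliary variable $X_j$ is block $j$. The set of missing blocks is $M\subseteq\{0,\dots,k\}$. Writing $Z_{-S}$ for $Z$ without the blocks in $S$, we observe independent copies of $O=(M,Z_{-M})$.

The scalar target $\theta$ is a functional of the law of $(W,Y)$, with square-integrable canonical gradient $\varphi(W,Y)$. As in [1], put

$$a(W)=E(\varphi\mid W),\quad b(W)=\operatorname{Var}(\varphi\mid W),\quad A=E a^2,\quad B=Eb. \tag{1}$$

The complete-data bound is $V_{\rm full}=A+B$. We assume $B>0$. Table 1 lists the remaining notation.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $\pi_S$, $\pi_\emptyset$ | Conditional probability of pattern $S$, and of a complete record. |
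| $\varepsilon=\varepsilon_0$ | Cap on outcome missingness; $1-\varepsilon$ is the floor $\pi_L$ of [1]. |
| $\varepsilon_1,\dots,\varepsilon_k$ | Auxiliary caps, with sum $\eta$ and minimum $\varepsilon_{\min}$. |
| $\gamma$ | Floor on $\pi_\emptyset$ shared by the class. |
| $\xi$, $q$ | Allocation $P(0\in M\mid W,Y)$ and overall rate $E\xi$. |
| $V^+(\xi)$ | Supremum of the efficiency bound at allocation $\xi$. |
| $\rho^*$ | Guaranteed information retention. |

**Assumption 1 (MAR).** For each $S$, $P(M=S\mid Z)=\pi_S(Z_{-S})$ almost surely.

**Assumption 2 (individual positivity).** The function $\pi_\emptyset$ is bounded away from zero. The bound may depend on the mechanism.

**Assumption 3 (locally nonparametric model).** The complete-data tangent space is $L_2^0(P_Z)$, and the mechanism varies independently of $P_Z$.

Outcome missingness may depend on the auxiliary variables in this model. Deleting them therefore need not leave data that are MAR.

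### 2.2. Efficiency Bounds

Under Assumptions 1–3, the operator $\mathcal Ih=E\{E(h\mid O)\mid Z\}$ is invertible on $L_2(P_Z)$. The efficiency bound is $E(\varphi\,\mathcal I^{-1}\varphi)$, whether or not the mechanism is known [3,4]. Equivalently,

$$V_{\rm obs}=\sup_{h\in L_2(P_Z)}J(h),\qquad J(h)=2E(\varphi h)-E\{E(h\mid O)^2\}. \tag{2}$$

Information retention is $V_{\rm full}/V_{\rm obs}$. If $\pi_\emptyset\ge\gamma>0$, augmented complete-case weighting gives the standard inequality $V_{\rm obs}\le A+B/\gamma$, so retention is at least $\gamma$.

## 3. Sharp Adverse Endpoints

### 3.1. Admissible Mechanisms

Fix $\varepsilon\in(0,1)$, $\varepsilon_1,\dots,\varepsilon_k\in(0,1]$, and $\gamma\in[0,1-\varepsilon)$. A mechanism satisfying Assumptions 1 and 2 is *admissible* if, almost surely,

$$P(j\in M\mid Z)\le\varepsilon_j\quad(0\le j\le k),\qquad \pi_\emptyset\ge\gamma. \tag{3}$$

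Taking $\varepsilon_j=1$ leaves block $j$ uncapped, and taking $\gamma=0$ removes the common floor. A floor of $1-\varepsilon$ or more would make the outcome cap redundant.

Hold the law of $(W,Y)$ fixed. An *extension* consists of auxiliary variables, jointly distributed with $(W,Y)$, and an admissible mechanism. Its *allocation* is $\xi=P(0\in M\mid W,Y)\in[0,\varepsilon]$. Define

$$V^+(\xi)=\sup\{V_{\rm obs}:\text{extensions with allocation }\xi\}. \tag{4}$$

The adverse endpoint at overall rate $q$ is the supremum of $V^+(\xi)$ subject to $E\xi=q$. The *guaranteed retention* $\rho^*$ is the infimum of retention over all laws of $(W,Y)$, estimands, and extensions.

For a bounded function $K\ge1$ on $[0,\varepsilon]$, put

$$V_K(\xi)=V_{\rm full}+\min_g E\big[\{K(\xi)-1\}\{\varphi-g(W)\}^2\big], \tag{5}$$

where $g$ ranges over measurable functions. If $\xi$ depends on $W$ alone, this reduces to

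$$V_K(\xi)=A+E\{b(W)K(\xi)\}. \tag{6}$$

The single-block bound of [1] is (6) with $K(\xi)=1/(1-\xi)$. The theorems below identify the function that takes its place.

### 3.2. A Floor on Complete Cases

**Theorem 1 (adverse endpoint under a complete-case floor).** Let $0<\gamma<1-\varepsilon$ and

$$K(\xi)=\frac{(1-\gamma-\xi)+\xi(\varepsilon-\xi)/\gamma}{(1-\gamma-\xi)(1-\xi)+\xi(\varepsilon-\xi)}. \tag{7}$$

Then $V^+(\xi)\le V_K(\xi)$ for every allocation, every $k$, and all auxiliary caps. Equality holds, and the supremum in (4) is attained, if

$$k\ge\Big\lceil\frac{1-\gamma}{\varepsilon_{\min}}\Big\rceil+\Big\lceil\frac{1-\gamma}{1-\gamma-\varepsilon}\Big\rceil. \tag{8}$$

For uncapped auxiliary variables and $\gamma+2\varepsilon\le1$, condition (8) is $k\ge3$. The factor (7) is a weighted average of the single-block factor $1/(1-\xi)$ and the complete-case factor $1/\gamma$. The extremal mechanism never removes more than one block from a record. Supplementary Section S1.4 gives the proof.

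**Theorem 2 (guaranteed retention).** Let $0<\gamma<1-\varepsilon$ and

$$G(\varepsilon,\gamma)=\begin{cases}\dfrac{\gamma(2-\varepsilon-\gamma)^2}{(\varepsilon-\gamma)^2+4\gamma(1-\gamma)},&\gamma<\varepsilon,\\[3mm]1-\varepsilon,&\gamma\ge\varepsilon.\end{cases} \tag{9}$$

Every extension satisfies $V_{\rm obs}\le A+B/G(\varepsilon,\gamma)$. Under (8), every law of $(W,Y)$ has an extension attaining equality, and $\rho^*=G(\varepsilon,\gamma)$. Moreover, $G(\varepsilon,\gamma)<1-\varepsilon$ whenever $\gamma<\varepsilon$.

For fixed $t>0$, formula (9) gives

$$G(\varepsilon,t\varepsilon^2)\longrightarrow\frac{4t}{1+4t}\qquad(\varepsilon\to0). \tag{10}$$

The relevant comparison is thus between the complete-case floor and the *square* of the outcome cap.

### 3.3. Recovery of Complete Records

A floor can be created by following up a random subsample, as in the nonresponse design of Hansen and Hurwitz [14].

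**Corollary 1 (smallest uniform recovery fraction).** Start from any MAR mechanism obeying the caps, with or without complete cases. Complete each incomplete record independently with probability $\gamma\in(0,1)$. Retention is then at least $G((1-\gamma)\varepsilon,\gamma)$, and this is sharp if $k\ge\lceil1/\varepsilon_{\min}\rceil+\lceil1/(1-\varepsilon)\rceil$. Under that condition, the smallest fraction guaranteeing a fixed retention $\rho_0\in(0,1)$ is

$$\gamma^*=\{1+o(1)\}\frac{\rho_0}{4(1-\rho_0)}\,\varepsilon^2\qquad(\varepsilon\to0). \tag{11}$$

### 3.4. Caps on the Individual Variables

The caps imply a complete-case floor when their sum $\varepsilon+\eta$ is less than one. The adverse endpoint has a different form on each side of that boundary.

**Theorem 3 (caps summing to less than one).** Suppose $\delta=1-\varepsilon-\eta>0$ and $0\le\gamma\le\delta$. For every allocation, $V^+(\xi)=V_K(\xi)$ with

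$$K(\xi)=\frac{\delta+\xi}{\delta+\eta\xi}, \tag{12}$$

and the supremum is attained.

As $\eta\to0$, (12) tends to the linear function $1+\xi/(1-\varepsilon)$. Maximizing (6) with that function at a fixed rate gives the upper-tail formula of [1, Theorem 4]. For $\eta>0$ the function is strictly concave, and it approaches a step at zero as $\delta\to0$.

**Theorem 4 (caps summing to at least one).** Suppose $\gamma=0$ and $\Delta=\varepsilon+\eta-1\ge0$. Put

$$\ell_j=(\varepsilon_j-\Delta)_+,\qquad L=\sum_{j=1}^k\ell_j. \tag{13}$$

For every allocation,

$$V^+(\xi)\le A+B/L, \tag{14}$$

where $B/0=\infty$. Equality holds for every allocation bounded away from $0$ and $\varepsilon$.

The number $\ell_j$ is the Bonferroni lower bound for the probability that all blocks other than $j$ are observed. These events overlap on the complete cases, so it is not evident that their bounds can be added. The proof shows that they can. It thins the records, using only observed values and the mechanism, into a subsample that contains the outcome and includes every unit with probability exactly $L$ (Supplementary Section S1.6).

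### 3.5. Consequences for the Guaranteed Phase

Fix a variance limit $V_{\rm lim}>V_{\rm full}$. A rate $q$ is *guaranteed* if every extension with that rate has $V_{\rm obs}\le V_{\rm lim}$.

**Corollary 2 (limits of the single-block guarantees).** Let $\gamma=0$.

(i) If $\varepsilon+\eta<1$, then $\rho^*=1-\varepsilon$, and all sufficiently small rates are guaranteed.

(ii) If $\varepsilon+\eta\ge1$, then $\rho^*=L$. Every rate in $(0,\varepsilon)$ is guaranteed if $A+B/L\le V_{\rm lim}$, and none is otherwise.

In particular, if all $k+1$ caps equal $\varepsilon$,

$$\rho^*=\min\{1-\varepsilon,\ k(1-k\varepsilon)_+\}. \tag{15}$$

The positive guaranteed threshold of [1, Theorem 6] therefore persists for every requirement exactly when the caps sum to less than one.

## 4. A Finite-Sample Bound

An efficiency bound is local and asymptotic. The next result shows that the ratio $\varepsilon^2/\gamma$ also governs the best attainable risk at each sample size.

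Let $|Y|\le1$ and $\theta=EY$. In this section a mechanism comes with a set of possible records on which (3) holds, and both are known to the analyst. Define

$$\mathcal R_n=\sup_\pi\ \inf_{\hat\theta}\ \sup_P E(\hat\theta-\theta)^2,$$

where $P$ ranges over all laws on that set.

**Theorem 5 (minimax risk).** Suppose $0<\gamma<1-\varepsilon$ and (8) holds. For every $n\ge1$,

$$\frac{\psi_n}{80}\le\mathcal R_n\le2\psi_n,\qquad \psi_n=\frac1n+\varepsilon^2\min\Big\{1,\frac1{n\gamma}\Big\}. \tag{16}$$

Replacing missing outcomes by zero has risk at most $1/n+\varepsilon^2$ even without MAR. When $n\gamma\le1$, assuming MAR and knowing the mechanism improve that worst-case guarantee by at most a constant factor.

## 5. Illustrations

### 5.1. Exact Population Calculations

Table 2 evaluates Theorem 2. Its values are sharp with three uncapped auxiliary variables, or with 22 that are each capped at 5%.

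**Table 2.** Guaranteed retention at $\varepsilon=0.05$.

| Complete-case floor $\gamma$ | Standard guarantee | Sharp guarantee |
|---|---|---|
| 0.0001 | 0.01% | 13.2% |
| 0.001 | 0.1% | 59.4% |
| 0.01 | 1% | 91.3% |
| 0.05 | 5% | 95.0% |

At the same cap, Corollary 1 with $\gamma=0.003$ gives 80.3%. Without a floor and with $k=4$, common caps of 20%, 22%, 24%, and 25% guarantee 80%, 48%, 16%, and 0%.

The exact example of [1, Section 5.1] has $A=B=1$, $b\in\{0.1,1.9\}$ with equal mass, $\varepsilon=0.8$, and $V_{\rm lim}=2.5$. Specify in addition that $\varphi-a=\pm\sqrt b$ with equal conditional probabilities, and take $\gamma=0$. For $\eta<0.2$, the largest guaranteed rate is

$$q_G^*=\frac{1-5\eta}{19-29\eta}. \tag{17}$$

It tends to the published 5.3% as $\eta\to0$. It is 3.1% at $\eta=0.10$ and 1.7% at $\eta=0.15$. For $\eta\ge0.2$, no rate in $(0,0.8)$ is guaranteed.

### 5.2. Extremal Mechanisms with Binary Items

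The general lower bounds use specially constructed auxiliary variables. In two parameter ranges, yes-or-no items suffice, with mechanisms defined for every combination of answers. Only one block can be missing in each example. Supplementary Section S1.9 verifies both.

*Two adjacent totals.* Suppose $(m+1)/(k-m)=(1-\gamma-\varepsilon)/(1-\gamma)$ for an integer $0\le m<k$, and that every auxiliary cap is at least $c=(1-\gamma)/(k-m)$. Omit item $j$ with probability $c$ when exactly $m$ of the other answers are yes. Omit the outcome with probability $\varepsilon$ when exactly $m+1$ answers are yes. For a suitable law of the answers, this mechanism attains the bound of Theorem 1.

*Independent rare answers.* Suppose $1-\varepsilon\le\eta\le1$. Let the items be independent Bernoulli$(\tau)$ variables, independent of $(W,Y)$. Omit item $j$ with probability $\ell_j$ if all other answers are no, and with probability $\varepsilon_j$ otherwise. If some answer is yes and no item was omitted, omit the outcome. After an arbitrarily small change that restores Assumption 2, the efficiency bound approaches $A+B/L$ as $\tau\to0$, although the overall rate of outcome missingness tends to zero.

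The second mechanism is sequential in the sense of Robins and Gill [5]. Choose at most one item to be asked last, item $j$ with probability $\varepsilon_j$, and decide from the earlier answers whether to skip it.

## 6. Discussion

The small floor in (10) has a simple explanation. Give weight one to each incomplete record that contains the outcome. The complete cases must then stand in only for the records that lack the outcome. If those have conditional probability $u\le\varepsilon$, the second moment of the weights is $1+u+u^2/\pi_\emptyset$. Optimizing the weight of the incomplete records gives (7). The lower bound shows that, under (8), no more elaborate use of those records improves the worst case.

The results have several limits. They concern the adverse endpoint, maximized over auxiliary laws, so the guarantees may be conservative for a particular law. Only the overall rate of the outcome is fixed. MAR is required almost surely, as in [1]; Jaeger [15] discusses how this differs from requiring it everywhere. The weights use the mechanism, and attaining the bounds with an estimated mechanism requires further conditions that are not studied here.

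One parameter range remains open. If $\gamma>0$, $\varepsilon+\eta>1-\gamma$, and (8) fails, the upper bounds hold but are not shown to be sharp. For equal caps and $\gamma+2\varepsilon\le1$, this leaves at most three values of $k$.

## 7. Conclusions

With several incomplete variables, the precision guaranteed by an outcome floor depends on what is assumed about the rest of the record. Without a complete-case floor, the single-block retention guarantee holds until the caps sum to one, and then falls according to an explicit formula. With sufficiently many auxiliary variables and a small outcome cap, a complete-case floor of the order of the squared cap is necessary and sufficient to retain a fixed share of the information.

## Supplementary Materials

### S1. Proofs

We repeatedly use the consequence of MAR that $E(h\mid O)=E(h\mid Z_{-S})$ on $\{M=S\}$. Write $X=(X_1,\dots,X_k)$ and

$$u=P(0\in M\mid Z),\qquad s=P(0\notin M,\ M\ne\emptyset\mid Z),$$

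so that $\pi_\emptyset=1-s-u$.

#### S1.1. Upper Bounds from Weights

Call $\omega(O)$ a *weight* if it vanishes when $0\in M$ and satisfies $E(\omega\mid Z)=1$.

**Lemma S1.** If a weight satisfies $E(\omega^2\mid W,Y)\le K(\xi)$, then $V_{\rm obs}\le V_K(\xi)$.

*Proof.* Put $\kappa=K(\xi)-1$. The minimum in (5) is attained at $g=E(\kappa\varphi\mid W)/E(\kappa\mid W)$, with $0/0=0$. The residual $r=\varphi-g$ satisfies $E(\kappa r\mid W)=0$ and $E(\kappa r^2)<\infty$. Define

$$D=g+\omega r=\varphi+(\omega-1)r.$$

Then $D$ is a function of $O$, $E(D\mid Z)=\varphi$, and

$$ED^2=V_{\rm full}+E\{(\omega-1)^2r^2\}\le V_K(\xi).$$

Since $E(\varphi h)=E\{D\,E(h\mid O)\}$,

$$J(h)=ED^2-E\big[\{D-E(h\mid O)\}^2\big]\le ED^2. \tag{S1}$$

Now apply (2). ∎

#### S1.2. Realizing Prescribed Missingness Probabilities

The next lemma builds a mechanism in which a record lacking $X_j$ reveals the probability of its own pattern, and no more about the other patterns than that probability and $(W,Y)$ imply.

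**Lemma S2.** Let $T=(T_0,\dots,T_k)$ be jointly distributed with $(W,Y)$, with $T_j\ge0$ and $\sum_jT_j\le1$. There are auxiliary variables $X$ that determine $T$, are conditionally independent of $(W,Y)$ given $T$, and make

$$\pi_{\{j\}}=T_j\quad(0\le j\le k),\qquad\pi_\emptyset=1-\sum_jT_j$$

an MAR mechanism. For integrable $h(W,Y,T)$,

$$E(h\mid O)=\begin{cases}h,&M=\emptyset,\\E(h\mid W,T),&M=\{0\},\\E(h\mid W,Y,T_j),&M=\{j\},\ j\ge1.\end{cases} \tag{S2}$$

*Proof.* Regard $[0,1]$ as a subset of the group $\mathbb R/2\mathbb Z$. For each $i\in\{0,\dots,k\}$, draw shares $U_{ij}$, $j\in\{1,\dots,k\}\setminus\{i\}$, uniformly subject to $\sum_jU_{ij}=T_i$. The index set is nonempty because $k\ge2$. Make these draws independently over $i$, given $(W,Y,T)$. Let $X_j$ be the list $(U_{ij})_{i\ne j}$.

The full vector $X$ determines $T$, and its conditional law given $(W,Y,T)$ depends only on $T$. The vector $X_{-j}$ contains all shares of $T_j$ and all but one share of each other $T_i$. An incomplete list of shares is uniform whatever the value of $T_i$. Thus $X_{-j}$ determines $T_j$, and its conditional law depends only on $T_j$. These facts give MAR and (S2). ∎

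#### S1.3. Two Types of Unit

Put $u_0=0$ and $u_1=\varepsilon$. Fix $s_0,s_1>0$ with $c_i=1-s_i-u_i>0$, and let $\lambda_1=\xi/\varepsilon$, $\lambda_0=1-\lambda_1$. Define

$$F_w(s,u)=sw^2+\frac{(1-sw)^2}{1-s-u},\qquad K(\xi)=\min_w\sum_{i=0}^1\lambda_iF_w(s_i,u_i). \tag{S3}$$

The minimizer is

$$w(\xi)=\frac{\sum_i\lambda_is_i/c_i}{\sum_i\lambda_i(1-u_i)s_i/c_i}. \tag{S4}$$

It is continuous, with $w(0)=1$ and $w(\varepsilon)=1/(1-\varepsilon)$. The function $K$ is bounded, and $K\ge1$ by the Cauchy–Schwarz inequality.

**Lemma S3.** (a) If $s\le(1-u/\varepsilon)s_0+(u/\varepsilon)s_1$ almost surely, then $V_{\rm obs}\le V_K(\xi)$.

(b) Suppose at most one block is ever missing, and $X$ determines a type $I\in\{0,1\}$ such that:

1. $P(I=i\mid W,Y)=\lambda_i$, and $X$ is independent of $(W,Y)$ given $I$;
2. $(s,u)=(s_I,u_I)$;
3. on $\{M=\{j\}\}$ with $j\ge1$, $P(I=i\mid O)$ is proportional to $\lambda_is_i$.

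Then the allocation is $\xi$ and $V_{\rm obs}=V_K(\xi)$.

*Proof.* (a) Let $w=w(\xi)$, a function of $(W,Y)$. Give weight $w$ to incomplete records containing $Y$, and weight $(1-sw)/\pi_\emptyset$ to complete records. This defines a weight with $E(\omega^2\mid Z)=F_w(s,u)$.

On $\{s+u<1\}$, the function $F_w$ is jointly convex, being a linear term plus a squared affine function divided by a positive affine function. It is nondecreasing in $s$, because

$$\frac{\partial F_w}{\partial s}=\Big(w-\frac{1-sw}{1-s-u}\Big)^2.$$

Hence

$$F_w(s,u)\le(1-u/\varepsilon)F_w(s_0,0)+(u/\varepsilon)F_w(s_1,\varepsilon).$$

Conditioning on $(W,Y)$ gives $E(\omega^2\mid W,Y)\le K(\xi)$, and Lemma S1 applies.

(b) The allocation is $\lambda_1\varepsilon=\xi$. The weight in (a) now has $E(\omega^2\mid W,Y)=K(\xi)$, so $ED^2=V_K(\xi)$. By (S1), it suffices to find $h\in L_2$ with $E(h\mid O)=D$.

Put $f_i=(1-s_iw)/c_i$. This definition and the first-order condition for $w$ give

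$$s_iw+c_if_i=1,\qquad\sum_i\lambda_is_if_i=w\sum_i\lambda_is_i. \tag{S5}$$

Consequently,

$$K(\xi)=\sum_i\lambda_i(s_iw^2+c_if_i^2)=\sum_i\lambda_if_i,$$

$$1=\sum_i\lambda_i(s_iw+c_if_i)=\sum_i\lambda_i(1-u_i)f_i.$$

Subtracting yields $\kappa=\xi f_1$.

Take $h=g+f_Ir=\varphi+(f_I-1)r$. It is square integrable because

$$\sum_i\lambda_ic_i(f_i-1)^2\le E\{(\omega-1)^2\mid W,Y\}=\kappa.$$

On complete records, $E(h\mid O)=h=D$. On $\{M=\{j\}\}$ with $j\ge1$, condition 3 and (S5) give $E(h\mid O)=g+wr=D$. On $\{M=\{0\}\}$ the type is $1$, and condition 1 gives

$$E(h\mid O)=g+\frac{E(\xi f_1r\mid W)}{E(\xi\mid W)}=g+\frac{E(\kappa r\mid W)}{E(\xi\mid W)}=g=D.\qquad∎$$

Call two laws $\nu_0,\nu_1$ for $(T_1,\dots,T_k)$ *balanced* if $\sum_{j\ge1}T_j=s_i$ under $\nu_i$ and

$$\frac{\nu_0(T_j\in C)}{s_0}=\frac{\nu_1(T_j\in C)}{s_1}\qquad\text{for all }j\ge1\text{ and Borel }C\subseteq(0,1]. \tag{S6}$$

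Given balanced laws, draw $I$ with probabilities $\lambda_i$, draw $(T_1,\dots,T_k)$ from $\nu_I$, set $T_0=u_I$, and apply Lemma S2. Conditions 1 and 2 hold by construction. Since $T_j>0$ on $\{M=\{j\}\}$, condition 3 follows from (S2), (S6), and Bayes' formula. Sharpness therefore requires only balanced laws that respect the caps.

#### S1.4. Proofs of Theorems 1 and 3

*Theorem 1.* Take $s_0=1-\gamma$ and $s_1=1-\gamma-\varepsilon$, so that $c_0=c_1=\gamma$. The floor gives $s\le1-\gamma-u$, which is the hypothesis of Lemma S3(a).

Under the probabilities $\lambda_i$, the variable $s_I$ has mean $\bar s=1-\gamma-\xi$ and variance $v=\xi(\varepsilon-\xi)$. Minimizing the quadratic in (S3) gives

$$K(\xi)=\frac1\gamma\Big(1-\frac{\bar s^2}{\gamma\bar s+\bar s^2+v}\Big)=\frac{\bar s+v/\gamma}{\bar s(1-\xi)+v},$$

which is (7).

To construct $\nu_i$, cut the interval $[0,s_i]$ at the points of a uniformly shifted lattice with spacing $s_{1-i}$. For Borel $C\subseteq(0,1]$, the expected number of pieces with length in $C$, divided by $s_i$, is

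$$\frac1{s_0s_1}\operatorname{Leb}\big\{z:\ \operatorname{length}\big([0,s_i]\cap[z,z+s_{1-i}]\big)\in C\big\}.$$

Translating both intervals by $-z$ shows that this quantity is the same for $i=0$ and $i=1$.

Next split each piece of length $y$ into $\lceil y/\varepsilon_{\min}\rceil$ equal parts. The same rule is used for both types, so the equality of normalized expected counts persists. Before splitting there are $N\le\lceil s_0/s_1\rceil+1$ pieces. Afterwards there are fewer than $s_0/\varepsilon_{\min}+N$ parts, and hence at most $k$ by (8).

Pad the list of lengths with zeros to length $k$ and permute it uniformly. The resulting laws are balanced, and every coordinate is at most $\varepsilon_{\min}$. The extension is admissible, with $\pi_\emptyset=\gamma$, and Lemma S3(b) gives equality. ∎

*Theorem 3.* Take $s_0=s_1=\eta$. The union bound gives $s\le\eta$, so Lemma S3(a) applies. With

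$$H=\frac{\lambda_0}{1-\eta}+\frac{\lambda_1}{\delta}=\frac{\delta+\xi}{\delta(1-\eta)},$$

we have $K=\min_w\{\eta w^2+(1-\eta w)^2H\}=H/(1+\eta H)$, which is (12). Let both $\nu_0$ and $\nu_1$ be the point mass at $(\varepsilon_1,\dots,\varepsilon_k)$. They are balanced, and $\pi_\emptyset\ge\delta\ge\gamma$. Lemma S3(b) gives equality. ∎

#### S1.5. Proofs of Theorem 2 and Corollary 1

Taking $g=a$ in (5) gives $V_K(\xi)\le A+B\max K$. Equality holds for a constant allocation at a maximizer of $K$. The corresponding retention is smallest when $A=0$, where it equals $1/\max K$. It therefore suffices to show that the maximum of (7) is $1/G(\varepsilon,\gamma)$.

Use the types of Theorem 1. Expanding (S3),

$$\gamma F_w(s_i,u_i)=1+w^2s_i\{s_i-(2/w-\gamma)\}.$$

Suppose $\gamma<\varepsilon$ and put $\bar w=2/(2-\varepsilon-\gamma)$. Then $2/\bar w-\gamma=s_0+s_1$, so for both types

$$F_{\bar w}(s_i,u_i)=\frac{1-\bar w^2s_0s_1}{\gamma}=\frac{(\varepsilon-\gamma)^2+4\gamma(1-\gamma)}{\gamma(2-\varepsilon-\gamma)^2}=\frac1G.$$

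Thus $K\le1/G$ everywhere. Since $1<\bar w<1/(1-\varepsilon)$, continuity of (S4) supplies a $\xi$ with $w(\xi)=\bar w$, and there $K(\xi)=1/G$. Also, $w\mapsto F_w(s_1,\varepsilon)$ has its unique minimum $1/(1-\varepsilon)$ at $w=1/(1-\varepsilon)\ne\bar w$. Hence $G<1-\varepsilon$.

Suppose $\gamma\ge\varepsilon$ and put $\bar w=1/(1-\varepsilon)$. Then $F_{\bar w}(s_1,\varepsilon)=\bar w$, and

$$F_{\bar w}(s_0,0)=\bar w^2(1-2\varepsilon+\varepsilon^2/\gamma)\le\bar w.$$

So $K\le1/(1-\varepsilon)$, with equality at $\xi=\varepsilon$. This proves Theorem 2.

For Corollary 1, recovery multiplies $\pi_S$ by $1-\gamma$ for each $S\ne\emptyset$. This is a bijection onto the MAR mechanisms with caps $(1-\gamma)\varepsilon_j$ and floor $\gamma$. Knowing the original pattern of a completed record does not change $E(h\mid O)$. Theorem 2 gives the guarantee, and (8) becomes the stated condition on $k$.

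These classes shrink as $\gamma$ increases, so the sharp guarantee is nondecreasing in $\gamma$. At $\gamma=t\varepsilon^2$ it tends to $4t/(1+4t)$. Solving $4t/(1+4t)=\rho_0$ gives (11). ∎

#### S1.6. The Upper Bound in Theorem 4

Assume $L>0$. Let $\mathcal S$ be the family of subsets of $\{1,\dots,k\}$ with at least two elements. For $j\ge1$ define

$$p_j=\pi_{\{j\}},\qquad t_j=\sum_{S\in\mathcal S:\,j\in S}\frac{\pi_S}{|S|},\qquad\beta_j=\frac{\ell_j}{\varepsilon_j},\qquad d_j=\ell_j-\beta_jt_j.$$

By MAR, $p_j$, $t_j$, and $d_j$ are functions of $Z_{-\{j\}}$. The cap on block $j$ gives $p_j+2t_j\le\varepsilon_j$, so $d_j\ge0$. Define retained masses by

$$\mu_S=\frac{\pi_S}{|S|}\sum_{j\in S}\beta_j\quad(S\in\mathcal S),\qquad\mu_{\{j\}}=\min(p_j,d_j),\qquad\mu_\emptyset=\sum_{j\ge1}(d_j-p_j)_+,$$

and put $\mu_S=0$ if $0\in S$. Each $\mu_S$ is a nonnegative function of $Z_{-S}$, and

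$$\sum_S\mu_S=\sum_j(\beta_jt_j+d_j)=L.$$

Clearly $\mu_S\le\pi_S$ for $S\ne\emptyset$. We show that $\mu_\emptyset\le\pi_\emptyset$ as well. Let $\mathcal H=\{j:d_j>p_j\}$. For $j\in\mathcal H$ we have $\ell_j=\varepsilon_j-\Delta>0$. There is nothing to prove if $\mathcal H$ is empty.

If $\mathcal H=\{j\}$, the union bound gives

$$\pi_\emptyset+p_j=P(M\subseteq\{j\}\mid Z)\ge1-\sum_{0\le i\le k,\ i\ne j}\varepsilon_i=\ell_j\ge d_j,$$

as required.

If $|\mathcal H|\ge2$, put $e_j=\varepsilon_j-p_j-t_j\ge0$. Then

$$\pi_\emptyset=1-u-\sum_{j\ge1}(p_j+t_j)\ge\sum_{j\ge1}e_j-\Delta.$$

For $j\in\mathcal H$,

$$d_j-p_j=e_j-\Delta+\Delta t_j/\varepsilon_j\le e_j-\Delta/2.$$

Summing over $\mathcal H$ proves the claim.

Therefore $\omega=\mu_M/(L\pi_M)$ is a weight with $0\le\omega\le1/L$, and so $E(\omega^2\mid Z)\le1/L$. Lemma S1 with $K\equiv1/L$ gives (14). ∎

#### S1.7. The Lower Bound in Theorem 4, and Corollary 2

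*Step 1: a signed measure.* Let

$$\Sigma=\Big\{v\in\prod_{j=1}^k[0,\varepsilon_j]:\ 1-\varepsilon\le\sum_jv_j\le1\Big\}.$$

We construct a finitely supported signed measure $\sigma$ on $\Sigma$ whose $j$th marginal is the unit mass at $\ell_j$, for every $j$.

Since $\eta\ge1-\varepsilon$, there is a $v^*\in\Sigma$ with coordinate sum $1-\varepsilon$. Each coordinate satisfies

$$v_j^*\ge\{1-\varepsilon-(\eta-\varepsilon_j)\}_+=\ell_j.$$

In particular, $L\le1-\varepsilon$.

Fix $j$ and numbers $\ell_j\le y<y'\le v_j^*$ with $y'-y\le\varepsilon$. Because $1-\varepsilon-y\le\eta-\varepsilon_j$, the other coordinates can be chosen within their caps with sum $(1-\varepsilon-y)_+$. Setting coordinate $j$ to $y$ or to $y'$ gives two points of $\Sigma$. Adding mass $+1$ at the first and $-1$ at the second moves a unit of the $j$th marginal from $y'$ to $y$, and changes no other marginal.

Start with the unit mass at $v^*$. Finitely many such moves take each marginal from $v_j^*$ to $\ell_j$, which gives $\sigma$. Its total mass is one. Let $N$ be the size of its support.

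*Step 2: the extension.* With probability $\tau$, independently of $(W,Y)$, call a unit *rare*. For a rare unit, draw $(T_1,\dots,T_k)$ uniformly from the support of $\sigma$ and set $T_0=1-\sum_{j\ge1}T_j\in[0,\varepsilon]$. Let $\bar u$ be the mean of $T_0$ among rare units. For the other units, set

$$T=(\xi',\ell_1,\dots,\ell_k),\qquad\xi'=\frac{\xi-\tau\bar u}{1-\tau}.$$

Since $\xi$ is bounded away from $0$ and $\varepsilon$, we have $0<\xi'<\varepsilon$ for small $\tau$. Apply Lemma S2. The mechanism obeys the caps and has allocation $\xi$. A unit is rare exactly when $\sum_{j\ge0}T_j=1$.

*Step 3: a score.* Let $f=N\sigma(\{(T_1,\dots,T_k)\})/\tau$ for rare units and $f=0$ otherwise. Then $E(f\mid W,Y)=1$. Put $r=\varphi-a$. We evaluate $E(rf\mid O)$ by (S2).

- On complete records it is zero, because rare units are never complete.
- On $\{M=\{0\}\}$ it is zero, because $E(r\mid W,T)=0$ for rare units.
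- On $\{M=\{j\}\}$ with $j\ge1$, the marginal property of $\sigma$ makes it $r\,1\{T_j=\ell_j\}/P(T_j=\ell_j)$.

Each $T_j$ with $j\ge1$ is independent of $(W,Y)$, so

$$E\{E(rf\mid O)^2\}=\sum_{j=1}^k\frac{B\ell_j}{P(T_j=\ell_j)}\le\frac{BL}{1-\tau}.$$

For $h=a+\alpha rf$ and any real $\alpha$, it follows that

$$J(h)\ge A+2\alpha B-\frac{\alpha^2BL}{1-\tau}. \tag{S7}$$

*Step 4: positivity.* Keep the law of $Z$ and multiply each $\pi_{\{j\}}$, $j\ge1$, by $1-\zeta$, assigning the difference to complete records. The caps and the allocation are preserved. Now $\pi_\emptyset\ge\zeta(1-\varepsilon)$, so Assumption 2 holds. The value $J(h)$ falls by at most $\zeta Eh^2$.

Letting $\zeta\to0$ shows that $V^+(\xi)$ is at least the right side of (S7). Maximize over $\alpha$ and let $\tau\to0$. This gives $V^+(\xi)\ge A+B/L$, including when $L=0$. ∎

*Proof of Corollary 2.* In case (i), the maximum of (12) is $K(\varepsilon)=1/(1-\varepsilon)$, so $\rho^*=1-\varepsilon$. Also $K(\xi)-1\le\xi/\delta$. With $r=\varphi-a$, any $C>0$, and $E\xi=q$,

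$$V^+(\xi)-V_{\rm full}\le\frac{Cq+E(r^2\,1\{r^2>C\})}{\delta}.$$

Choosing $C$ large and then $q$ small proves (i).

In case (ii), apply Theorem 4, using the constant allocation $\xi=q$ for the lower bound. For equal caps, $\ell_j=(1-k\varepsilon)_+$. Moreover, $k(1-k\varepsilon)\ge1-\varepsilon$ exactly when $(k+1)\varepsilon\le1$. This gives (15). ∎

#### S1.8. Proof of Theorem 5

*Upper bound.* The weight of Lemma S3(a) with $w=1$ has

$$E(\omega^2\mid Z)=1+u+u^2/\pi_\emptyset\le2+\varepsilon^2/\gamma.$$

The sample mean of $\omega Y$ is unbiased, with risk at most $2/n+\varepsilon^2/(n\gamma)$. The sample mean of $Y1\{0\notin M\}$ has risk at most $1/n+\varepsilon^2$. The smaller of these bounds is at most $2\psi_n$.

*Lower bound.* We use Le Cam's two-point method [16]. If two laws have targets at distance $d$, and their $n$-sample observed-data laws are at total variation distance at most $1/2$, every estimator has risk at least $d^2/8$ under one of them. By Pinsker's inequality, the condition holds when the one-observation $\chi^2$ divergence is at most $1/(2n)$.

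Let $P$ be the extremal extension of Theorem 1 with constant $W$, a fair sign $Y$, and $\xi=\varepsilon/2$. Then $I$ is a fair coin independent of $Y$. Keep the mechanism and define

$$dP'=(1+\alpha Yf_I)\,dP,\qquad f_0=-s_1/s_0,\quad f_1=1,\quad0<\alpha\le1.$$

The targets differ by $\alpha\varepsilon/(2s_0)\ge\alpha\varepsilon/2$. The observed-data likelihood ratio is $1+\alpha E(Yf_I\mid O)$. This conditional expectation vanishes when $Y$ is missing, by independence. It vanishes when an auxiliary block is missing, because $s_0f_0+s_1f_1=0$. Complete records have probability $\gamma$, so the $\chi^2$ divergence is at most $\alpha^2\gamma$. Taking $\alpha^2=\min\{1,1/(2n\gamma)\}$ gives

$$\mathcal R_n\ge\frac{\varepsilon^2}{64}\min\Big\{1,\frac1{n\gamma}\Big\}.$$

The same argument with $f_0=f_1=1$ and $\alpha^2=1/(2n)$ has target distance $\alpha$ and divergence at most $\alpha^2$. It gives $\mathcal R_n\ge1/(16n)$. Hence $\psi_n\le80\,\mathcal R_n$. ∎

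#### S1.9. Verification of the Illustrations

*Formula (17).* Here $\delta=0.2-\eta$. Taking $g=a$ gives $V_K(\xi)\le2+E[b\{K(\xi)-1\}]$, with equality when $\xi$ depends on $W$ alone. Since (12) is concave, it suffices to consider allocations that are constant on each of the two regions.

Put $\xi=2q$ where $b=1.9$ and $\xi=0$ elsewhere. The budget equation $0.95\{K(2q)-1\}=0.5$ has solution (17). At that rate,

$$K'(0)/K'(2q)=(1+2\eta q/\delta)^2<2<1.9/0.1,$$

so this allocation is the maximizer. The endpoint is strictly increasing in $q$ because $K$ is. For $\eta\ge0.2$, Theorem 4 gives the endpoint $1+1/L\ge6>V_{\rm lim}$.

*Two adjacent totals.* Draw $I$ with probabilities $\lambda_i$, and let $X$ be uniform among the vectors with $m+I$ ones. At total $m$ there are $k-m$ items that can be omitted, and at total $m+1$ there are $m+1$. Thus $(s,u)=(s_I,u_I)$. When item $j$ is missing, the posterior odds of type $1$ are

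$$\frac{\lambda_1/\binom{k}{m+1}}{\lambda_0/\binom km}=\frac{\lambda_1(m+1)}{\lambda_0(k-m)}=\frac{\lambda_1s_1}{\lambda_0s_0}.$$

Lemma S3(b) applies.

*Independent rare answers.* If item $i$ is the only yes, then $s=\eta-\varepsilon_i+\ell_i$. With two or more yes answers, $s=\eta$. Both values lie in $[1-\varepsilon,1]$, so the outcome cap holds. Put $f(0)=0$ and

$$f(x)=\frac{(-1)^{1+\sum_jx_j}}{P(X=x)}\qquad(x\ne0).$$

Then $Ef=1$ and $E(f\mid X_{-j})=(1-\tau)^{1-k}\,1\{X_{-j}=0\}$. Steps 3 and 4 of Section S1.7 apply with $(1-\tau)^{k-1}$ in place of $1-\tau$. The overall rate of outcome missingness is at most $k\tau\varepsilon$. ∎

## References

1. Nakamura, S. Sharp estimand-specific precision envelopes for blockwise missing data under missing at random. *Stats* **2026**, *9*, 110.
2. Rubin, D.B. Inference and missing data. *Biometrika* **1976**, *63*, 581–592.
3. Robins, J.M.; Rotnitzky, A.; Zhao, L.P. Estimation of regression coefficients when some regressors are not always observed. *J. Am. Stat. Assoc.* **1994**, *89*, 846–866.
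4. Tsiatis, A.A. *Semiparametric Theory and Missing Data*; Springer: New York, NY, USA, 2006.
5. Robins, J.M.; Gill, R.D. Non-response models for the analysis of non-monotone ignorable missing data. *Stat. Med.* **1997**, *16*, 39–56.
6. Sun, B.; Tchetgen Tchetgen, E.J. On inverse probability weighting for nonmonotone missing at random data. *J. Am. Stat. Assoc.* **2018**, *113*, 369–379.
7. Berrett, T.B. Efficient estimation with incomplete data via generalised ANOVA decompositions. *arXiv* **2024**, arXiv:2409.05729.
8. Chérief-Abdellatif, B.-E.; Näf, J. Asymptotics of nonparametric estimation under general non-monotone MAR missingness: A Bayesian approach. *arXiv* **2026**, arXiv:2603.23449.
9. Zou, Y.; Hu, H.; Kremling, G.; Näf, J. Asymptotics of nonparametric estimation under general non-monotone MAR missingness: A nonparametric maximum likelihood approach. *arXiv* **2026**, arXiv:2608.10113.
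10. Mathur, M.B.; Seaman, S.; Zhang, W.; McGrath, S.; Shpitser, I. Estimating conditional means under missingness-not-at-random with incomplete auxiliary variables. *arXiv* **2026**, arXiv:2611.26891.
11. Ma, T.; Verchand, K.A.; Berrett, T.B.; Wang, T.; Samworth, R.J. Estimation beyond missing (completely) at random. *arXiv* **2024**, arXiv:2410.10704.
12. Gill, R.D.; Grünwald, P.D. An algorithmic and a geometric characterization of coarsening at random. *Ann. Stat.* **2008**, *36*, 2409–2422.
13. Shamir, A. How to share a secret. *Commun. ACM* **1979**, *22*, 612–613.
14. Hansen, M.H.; Hurwitz, W.N. The problem of non-response in sample surveys. *J. Am. Stat. Assoc.* **1946**, *41*, 517–529.
15. Jaeger, M. Ignorability for categorical data. *Ann. Stat.* **2005**, *33*, 1964–1981.
16. Tsybakov, A.B. *Introduction to Nonparametric Estimation*; Springer: New York, NY, USA, 2009.
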